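# Random signs and the complexity of off-the-grid compressed sensing with isotropic Fourier features

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask when $s$ separated spikes in dimension $d$ can be located in polynomial time from Fourier measurements at i.i.d. rotation-invariant frequencies, under inverse-polynomial noise. Total variation minimisation is known to succeed whatever the signs of the spikes. We show that the signs nevertheless decide the computational complexity. For independent signs with a Hölder continuous distribution function, such as uniform phases, we give a stable decoder that uses a scale mixture of Gaussian frequencies. Its running time and number of measurements are polynomial in $s$, $d$, the dynamic range and the logarithm of the radius of the domain. For independent uniform $\pm1$ signs, no efficiently samplable rotation-invariant frequency law with polynomial second moment admits such a decoder, assuming that worst-case lattice problems are hard for quantum computers. Under this assumption, an efficiently samplable symmetric sign law admits a polynomial-time decoder if and only if its distribution function is Hölder continuous.

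## I. INTRODUCTION

Let $\mu_0=\sum_{j=1}^s a_j\delta_{x_j}$ be a complex measure on $\mathbb R^d$ with

$$|x_j|\le R,\qquad \min_{j\ne l}|x_j-x_l|\ge 4\sqrt{\log(2s)},\qquad \sum_j|a_j|\le1,\qquad |a_j|\ge a_*>0, \tag{1}$$

where $R\ge3$, $a_*$ and $s$ are known. The *signs* are the numbers $a_j/|a_j|$. We observe frequencies $\omega_1,\dots,\omega_m$, drawn i.i.d. from a law $\Lambda$, together with

$$y_k=F(\omega_k)+w_k,\qquad F(\omega)=\sum_j a_je^{\mathrm i\omega\cdot x_j},\qquad \frac1m\sum_k|w_k|^2\le\delta^2. \tag{2}$$

The standard estimator minimises the data misfit plus the total variation norm over all measures. This programme is convex but infinite-dimensional, and discretising it costs exponentially in $d$. We ask whether any estimator runs in time polynomial in both $s$ and $d$.

### A. Previous works and contributions

Recovery of separated spikes by total variation minimisation was established in [4]. It was extended to random subsampling in [3], under an assumption of random signs. Poon, Keriven and Peyré treated general multivariate features using the Fisher metric, first for uniform phases [2] and then for arbitrary signs [1]. For Gaussian frequencies they need separation of order $\sqrt{\log s}$ and $s\cdot\mathrm{poly}(d)$ measurements, up to logarithms. Their removal of the sign assumption is our starting point.

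Sampling with i.i.d. isotropic frequencies is the usual setting of compressive learning, where the decoders in use are heuristic [5, 6]. Provably fast algorithms exist when the frequencies can be designed, for instance in shifted families or along lines [7, 8, 9]. Those of [7, 9] are polynomial in $d$ and allow arbitrary signs. In contrast, learning a single noisy sinusoid from Gaussian inputs of one fixed scale is as hard as continuous learning with errors (CLWE), and hence as hard as worst-case lattice problems [10, 11]. That obstruction does not apply to laws that mix many scales.

For mixture models, whose weights are positive, Liu and Li [12] and Diakonikolas and Kane [13] construct small subspaces containing high tensor powers of the unknown parameters; see also [14]. We borrow this viewpoint. Those constructions use positive semidefinite moment matrices. With signs the matrices are indefinite, and a group of spikes can cancel at coarse scales.

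We show that such cancellation determines the complexity, in the model (1)–(2) with isotropic frequencies and inverse-polynomial noise.

- For continuous random signs, including those of [2], we give a polynomial-time decoder at separation $O(\sqrt{\log s})$ (Theorem 1). Its frequency law has the Fisher metric of the standard Gaussian, up to a factor of two.
- For discrete random signs that can cancel, including $\pm1$, we prove hardness under a lattice assumption. This holds for every efficiently samplable isotropic law with polynomial second moment (Theorem 2).
- Together, these results classify all efficiently samplable symmetric sign laws (Corollary 3).

Thus the sign assumption that [1] showed to be statistically unnecessary cannot be dropped computationally. Moreover, uniform phases and random $\pm1$ signs, which compressed sensing normally treats alike, lie on opposite sides of the divide.

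## II. THE SAMPLING LAW AND THE SIGNS

Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. Our decoder uses the law $\Lambda_L$ with density

$$\lambda=\frac12\gamma_1+\frac1{2L}\sum_{\ell=1}^L\gamma_{\tau_\ell},\qquad \tau_\ell=(1+1/d)^{-\ell/2}.$$

For Fourier features, the Fisher metric of [1] is $H=\mathbb E[\omega\omega^\top]$. For $\Lambda_L$ we have $\frac12I\preceq H\preceq I$, so we use Euclidean distances throughout.

A finite measure $\nu$ on the unit circle is *Hölder* if there are $A\ge1$ and $\beta\in(0,1]$ such that $\nu(J)\le A|J|^\beta$ for every arc $J$. It is *symmetric* if it is invariant under $z\mapsto-z$.

We say that the signs are *$(A,\beta)$-admissible* if they are independent and the law of each satisfies $\nu(J)\le A|J|^\beta$ for every arc $J\subset\{\operatorname{Re}z<1/A\}$. Positions and moduli are always fixed before the signs are drawn.

The lower bound uses the following standard assumption. GapSVP is the problem of approximating the length of the shortest nonzero vector of a lattice.

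**Assumption (L).** No quantum polynomial-time algorithm solves worst-case GapSVP within a polynomial factor in infinitely many dimensions.

A sign law $\nu$ is *tractable* if there are a constant $C$, a decoder, and efficiently samplable rotation-invariant laws $\Lambda$ with $H\preceq I$, having the following property. The law $\Lambda$ may depend on $s,d,R,a_*$. Put $N_0=sd\log R/a_*$. For all positions and moduli satisfying (1), and i.i.d. signs of law $\nu$, the decoder locates every spike to within distance $1$ with probability at least $3/4$. It uses at most $N_0^C$ measurements and time, and tolerates noise $\delta=N_0^{-C}$.

Whenever we discuss tractability or hardness, we assume that $\nu$ can be sampled efficiently and that its atoms, if any, are efficiently computable.

## III. RESULTS

The first result is the decoder.

**Theorem 1.** *For each $\beta\in(0,1]$ there are constants $C_0,C$ and a randomised algorithm with the following property. Assume (1) and that the signs are $(A,\beta)$-admissible. Let $\rho,\epsilon_{\rm out}\in(0,1/2]$, and set*

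$$N=\frac{s\,d\,A\log R}{a_*\rho},\qquad L=\lceil C_0\,d\log(NR)\rceil .$$

*Draw $m\ge N^C$ frequencies from $\Lambda_L$. With probability at least $1-\rho$, simultaneously for all noise vectors with $\delta\le N^{-C}$, the algorithm returns $s$ spikes that satisfy, after relabelling,*

$$\Big(\sum_{j=1}^s|\hat a_j-a_j|^2+|a_j|^2|\hat x_j-x_j|^2\Big)^{1/2}\le4\delta+\epsilon_{\rm out}.$$

*Its running time is polynomial in $N$, $m$ and $\log(1/\epsilon_{\rm out})$.*

The second result shows that a condition on the signs is needed, however the radial law is chosen.

**Theorem 2.** *Assume (L), and suppose that either*

*(a) $0$ is a convex combination of atoms of $\nu$, or*

*(b) $\nu$ is symmetric and not Hölder.*

*Then there is $c_\nu\in(0,1]$, equal to $1$ in case (b), such that the following holds for every constant $c$. Let $\Lambda$ be any efficiently samplable rotation-invariant law, depending on $d$ and $s$, with $\mathbb E|\omega|^2\le d^c$. Let the signs be i.i.d. of law $\nu$, and let the noise be i.i.d. complex Gaussian of variance $d^{-c}$.*

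*No algorithm using at most $d^c$ measurements and time locates all spikes to within distance $1$, with probability at least $1/2$, for all large $d$ and all instances with*

$$s\le d^2,\qquad |x_j|\le2d^5,\qquad \min_{j\neq l}|x_j-x_l|\ge d,\qquad c_\nu/s\le|a_j|\le1/s .$$

Combining the two gives our main result.

**Corollary 3.** *Assume (L).*

1. *A symmetric sign law is tractable if and only if it is Hölder.*
2. *A sign law consisting of finitely many atoms and a Hölder part is tractable if and only if $0$ is not in the convex hull of its atoms.*

| Signs | Polynomial-time decoding |
|---|---|
| Uniform on the circle | Yes |
| Arbitrary phases, each independently perturbed by a uniform angle in $[-\kappa,\kappa]$ | Yes, with cost polynomial in $1/\kappa$ |
| Fixed finite alphabet with $0$ outside its convex hull | Yes |
| Uniform on $\{\pm1\}$, or on the $k$-th roots of unity for fixed $k\ge2$ | No, under (L) |

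**TABLE I.** Examples, for i.i.d. isotropic frequencies and inverse-polynomial noise. The guarantee of [1] for total variation minimisation applies to all four.

The exponent $C$ in Theorem 1 is large, and we do not retain the linear dependence of $m$ on $s$. Theorem 2 makes no claim about noiseless data. By [7, 9], it fails for designed frequencies.

## IV. PROOF OF THEOREM 1

We lift each position to a product vector and follow a subspace containing these $s$ vectors from coarse to fine scale. Random signs allow the subspace to be re-estimated from the data, at the price of a square root and a polynomial factor in its error. We recover this loss with an operation that squares the error and uses no data.

Constants may depend on $\beta$. We discard five events of probability at most $\rho$ each, so the theorem follows on replacing $\rho$ by $\rho/5$.

### A. Lifting the measurements

Work in the real space $L^2(\mathbb R^d)=L^2(\mathbb R)^{\otimes d}$. For $x=(x^1,\dots,x^d)$ define the unit vectors

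$$\psi_\sigma(u)=(\sigma^2/\pi)^{1/4}e^{-\sigma^2(\,\cdot\,-u)^2/2},\qquad \Psi_\sigma(x)=\psi_\sigma(x^1)\otimes\dots\otimes\psi_\sigma(x^d).$$

Gaussian integration gives $\langle\Psi_\sigma(x),\Psi_\sigma(x')\rangle=e^{-\sigma^2|x-x'|^2/4}$ and $\langle\Psi_\sigma(x),\Psi_{e^t\sigma}(x)\rangle=(\cosh t)^{-d/2}$. Hence

$$\|\Psi_\sigma(x)-\Psi_\sigma(x')\|\le\sigma|x-x'|,\qquad \|\Psi_\sigma(x)-\Psi_{e^t\sigma}(x)\|\le|t|\sqrt{d/2}. \tag{3}$$

The map $e^{\mathrm i\omega\cdot x}\mapsto\Psi_\sigma(x)\otimes\Psi_\sigma(x)$ preserves inner products, so it extends to an isometry on $L^2(\gamma_\sigma)$. By the Riesz theorem, for any $f,g\in L^2(\mathbb R^d)$ there is a unique $h_{f,g}$ such that

$$\int h_{f,g}(\omega)e^{\mathrm i\omega\cdot x}\gamma_\sigma(\omega)\,d\omega=\langle f,\Psi_\sigma(x)\rangle\langle g,\Psi_\sigma(x)\rangle,\qquad \|h_{f,g}\|_{L^2(\gamma_\sigma)}\le\|f\|\|g\|.$$

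This function is bilinear in $(f,g)$ and factorises over coordinates on product vectors. In one dimension,

$$h_{\psi_\sigma(u),\psi_\sigma(u')}(\omega)=\exp\big(-\sigma^2(u-u')^2/8-\mathrm i\omega(u+u')/2\big). \tag{4}$$

A *query* is a tuple $(\sigma,v,f,g)$ with $\tau_L\le\sigma\le1/2$, $|v|\le\sigma/\sqrt d$ and $\|f\|=\|g\|=1$. Its *value* is

$$\sum_ja_je^{\mathrm iv\cdot x_j}\langle f,\Psi_\sigma(x_j)\rangle\langle g,\Psi_\sigma(x_j)\rangle .$$

**Lemma 4.** *Fix $\mu_0$ and a finite set $\mathcal F$ of queries. Let $K=\lceil80\log(|\mathcal F|/\rho)\rceil\le m$. With probability at least $1-\rho$, for all queries in $\mathcal F$ and all noise vectors in (2), a median of means estimates the value with error at most*

$$\eta=O\big(\sqrt L\,(\sqrt{K/m}+\delta)\big).$$

*Proof.* Choose $\ell\in\{1,\dots,L\}$ with $1+1/d\le\tau_\ell^2/\sigma^2<(1+1/d)^2$. Completing the square gives

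$$\frac{\gamma_\sigma(\omega-v)}{\gamma_{\tau_\ell}(\omega)}\le\Big(\frac{\tau_\ell}\sigma\Big)^d\exp\frac{|v|^2}{2(\tau_\ell^2-\sigma^2)}\le e^{3/2}.$$

Thus $\gamma_\sigma(\omega-v)\le9L\lambda(\omega)$. Put $\phi(\omega)=h_{f,g}(\omega-v)\gamma_\sigma(\omega-v)/\lambda(\omega)$. Then $\mathbb E[\phi F]$ is the value of the query, $\mathbb E|\phi|^2\le9L$, and $|F|\le1$.

Form $K$ blocks of size $m_0=\lfloor m/K\rfloor$. Call a block good if its mean of $\phi F$ is within $30\sqrt{L/m_0}$ of the value and its mean of $|\phi|^2$ is at most $900L$. By the Chebyshev and Markov inequalities, a block is good with probability at least $0.98$. By Hoeffding's inequality, at least 90% of the blocks are good except with probability $e^{-K/80}$. Take a union bound over $\mathcal F$.

For any admissible noise, at most 10% of the blocks have mean $|w_k|^2$ above $20\delta^2$. By Cauchy–Schwarz, on at least 80% of the blocks the mean of $\phi(\omega_k)y_k$ has error at most $30\sqrt{L/m_0}+30\sqrt{20L}\,\delta$. Take medians of the real and imaginary parts. ∎

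### B. Chains of subspaces

Let $U_1,\dots,U_d\subset L^2(\mathbb R)$ have dimension at most $n$, and let $\mathbf U=U_1\otimes\dots\otimes U_d$. A *chain of width $r$* is a sequence of subspaces

$$S_0=\mathbb R,\qquad S_k\subset S_{k-1}\otimes U_k,\qquad\dim S_k\le r .$$

Its *end space* is $V=S_d$. We store it by its *cores*, the matrices with orthonormal columns that express a basis of $S_k$ in a basis of $S_{k-1}\otimes U_k$. This is the tensor-train format [15].

A bilinear form that is a product over coordinates can be evaluated on the basis of $V$ in time $\mathrm{poly}(d,n,r)$, by contracting the cores in order. By (4), this applies to $h_{f,g}(\omega)$ when each $U_i$ is spanned by vectors $\psi_\sigma(u)$.

The next construction is modelled on the tangent space of the manifold of tensor trains [16]. What we need from it is a global inequality with no conditioning assumption.

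**Lemma 5 (squaring the error).** *From a chain of width $r$ with end space $V$, one can compute in polynomial time a chain of width $2dnr^3$ whose end space $V^+$ satisfies*

$$\operatorname{dist}(b,V^+)\le\operatorname{dist}(b,V)^2$$

*for every product of unit vectors $b=b^1\otimes\dots\otimes b^d\in\mathbf U$.*

*Proof.* Let $E_k$ be the orthogonal complement of $S_k$ in $S_{k-1}\otimes U_k$. For $k<l$, let $I_{k,l}\subset U_{k+1}\otimes\dots\otimes U_l$ be spanned by the contractions of basis vectors of $S_l$ against basis vectors of $S_k$. Put $I_{k,k}=\mathbb R$. Then

$$\dim I_{k,l}\le r^2,\qquad S_l\subset S_k\otimes I_{k,l},\qquad I_{k,l+1}\subset I_{k,l}\otimes U_{l+1}.$$

It follows that

$$S_l^+=S_l\oplus\bigoplus_{k=1}^lE_k\otimes I_{k,l}$$

is a chain of width $r+dnr^3$. The space $I_{k,l}$ is spanned by the entries of the product of cores $k+1,\dots,l$, so successive QR factorisations give the new cores.

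The decomposition $\mathbf U=V\oplus\bigoplus_kE_k\otimes U_{>k}$ is orthogonal. Since $b$ is a product,

$$\operatorname{dist}(b,V)^2=\sum_k\|P_{E_k}b^{\le k}\|^2,\qquad \operatorname{dist}(b,V^+)^2=\sum_k\|P_{E_k}b^{\le k}\|^2\operatorname{dist}(b^{>k},I_{k,d})^2 .$$

Finally, $V\subset U_{\le k}\otimes I_{k,d}$ implies $\operatorname{dist}(b^{>k},I_{k,d})\le\operatorname{dist}(b,V)$. ∎

We reduce the width again by tensor-train rounding [15]. We identify operators with tensors, and write $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

**Lemma 6 (compression).** *Let $W$ be the end space of a given chain and let $\hat Q\in W\otimes W$. Suppose $\|\hat Q-Q\|_F\le\theta_0$, where $Q=\sum_{j\le s}\alpha_jb_j\otimes b_j$ and the $b_j$ are product vectors. From $\hat Q$ one can compute in polynomial time a chain of width $s$ whose end space satisfies*

$$\|(I-P_V)Q\|_F\le2\sqrt d\,\theta_0 .$$

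*Proof.* Write $P_k=P_{S_k}\otimes I$. View $P_{k-1}\hat Q$ as a matrix whose rows are indexed by the first $k$ factors, and let $S_k$ be spanned by its (at most) $s$ leading left singular vectors. These vectors are computed from the cores as in [15].

The same unfolding of $P_{k-1}Q$ has rank at most $s$. The Eckart–Young theorem therefore gives $\|(P_{k-1}-P_k)\hat Q\|_F\le\theta_0$. These $d$ differences are orthogonal, so $\|(I-P_V)\hat Q\|_F\le\sqrt d\,\theta_0$. The triangle inequality concludes. ∎

### C. Random signs prevent cancellation

This is the only place where the signs are used. The argument is rank-one spectral averaging, from the theory of random Schrödinger operators [17, 18].

**Lemma 7.** *Fix $\theta>0$ and real unit vectors $b_j^t$ for $j\le s$ and $1\le t\le T$. Put $\alpha_j=\operatorname{Re}a_j$ and $Q_t=\sum_j\alpha_jb_j^t\otimes b_j^t$. With probability at least $1-\rho$, for every $t$ and every closed subspace $V$ with $\|(I-P_V)Q_t\|_{\rm op}\le\theta$,*

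$$\max_j\operatorname{dist}(b_j^t,V)^2\le50N^2(2NT)^{2/\beta}\,\theta .$$

*Proof.* Fix $t$ and drop it from the notation. The Sherman–Morrison formula gives

$$G_j:=\langle b_j,(Q-\mathrm i\theta)^{-1}b_j\rangle=\frac1{\alpha_j+\zeta_j},\qquad \zeta_j^{-1}=\langle b_j,(Q-\alpha_jb_j\otimes b_j-\mathrm i\theta)^{-1}b_j\rangle .$$

The last inner product has positive imaginary part, and $\zeta_j$ is independent of $a_j$.

Let $\mathcal S$ be the set of indices whose sign has real part below $1/A$, and put

$$u=a_*\pi^{-2}\big(\rho/(2sTA)\big)^{2/\beta}.$$

Given $\zeta_j$, the conditions $j\in\mathcal S$ and $|\alpha_j+\operatorname{Re}\zeta_j|\le u$ confine the sign to two arcs of length at most $\pi\sqrt{u/a_*}$ inside $\{\operatorname{Re}z<1/A\}$. They therefore hold with probability at most $\rho/(sT)$. So, with probability at least $1-\rho$, we have $|G_j|\le1/u$ for all $t$ and all $j\in\mathcal S$.

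On this event let $P=I-P_V$. For $j\in\mathcal S$ put $z=(Q-\mathrm i\theta)^{-1}b_j$. Then $\theta\|z\|^2=\operatorname{Im}G_j\le1/u$, and

$$\|Pb_j\|^2=\|P(Q-\mathrm i\theta)z\|^2\le4\theta^2\|z\|^2\le4\theta/u .$$

For $j\notin\mathcal S$ we have $\alpha_j\ge a_*/A$. The operator

$$\sum_{j\notin\mathcal S}\alpha_jPb_j\otimes Pb_j=PQP-\sum_{j\in\mathcal S}\alpha_jPb_j\otimes Pb_j$$

is a sum of positive semidefinite terms and has norm at most $\theta+4\theta/u\le5\theta/u$. Hence $\|Pb_j\|^2\le5A\theta/(a_*u)$ for every $j$, which implies the claim. ∎

The conclusion holds for all $V$ at once. This matters because our subspaces depend on the signs.

### D. Following the spikes across scales

Let $p$ be the least power of two with $p\ge3+2/\beta$, and let $\varepsilon=N^{-C_1}$. Set

$$\xi=\frac{\varepsilon^p}{\sqrt d},\qquad n=\Big\lceil\frac{10s}\xi\Big\rceil,\qquad T=\Big\lceil\frac{\sqrt d}\varepsilon\log\frac R\varepsilon\Big\rceil,\qquad\theta=10\sqrt d\,(2\varepsilon)^p .$$

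Choose $C_1$ so large that $\varepsilon\le1/10$, $s\varepsilon^2\le1/4$, and

$$50N^2(2NT)^{2/\beta}\theta\le\varepsilon^2/4 . \tag{5}$$

This is possible because the left side is at most $N^{O(1)}\varepsilon^3(\log(1/\varepsilon))^{2/\beta}$, where the exponent of $N$ does not depend on $C_1$.

For $0\le t\le T$ put $\sigma_t=\frac12e^{-(T-t)\varepsilon/\sqrt d}$, and abbreviate $\psi_t=\psi_{\sigma_t}$ and $\Psi_t=\Psi_{\sigma_t}$. Then $\varepsilon/(4R)\le\sigma_0\le\varepsilon/R$. Choose $C_0$ so that $\tau_L\le\sigma_0$. Let $\mathcal G_t=(\xi/\sigma_t)\mathbb Z\cap[-R,R]$, and let $[x]_t$ denote coordinatewise rounding towards zero onto this grid.

A *state* at time $t$ consists of lists $Z_1,\dots,Z_d\subset\mathcal G_t$ of size at most $n$, and a chain of width $s$ over the spaces $U_i=\operatorname{span}\{\psi_t(z):z\in Z_i\}$. Let $V$ be its end space. The state is *correct* if, for every $j$,

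$$[x_j]_t\in Z_1\times\dots\times Z_d\qquad\text{and}\qquad\operatorname{dist}(\Psi_t(x_j),V)\le\varepsilon .$$

By (3), the choice $Z_i=\mathcal G_0$, $V=\mathbb R\Psi_0(0)$ is a correct state at time $0$.

Assume the event of Lemma 7 for $b_j^t=\Psi_t(x_j)$. We turn a correct state at time $t$ into a correct state at time $t+1$.

*Step 1: update the lists.* Let $\Pi_i(z)$ project the $i$-th tensor factor onto $\psi_t(z)$. Define

$$Z_i'=\big\{z\in\mathcal G_{t+1}:\ \operatorname{dist}(z,Z_i)\le2\xi/\sigma_t,\ \ \operatorname{tr}(P_V\Pi_i(z))\ge1/2\big\}.$$

Only $O(n)$ candidates need to be tested.

The $i$-th coordinate $z$ of $[x_j]_{t+1}$ is a candidate. Let $x'$ be $x_j$ with its $i$-th coordinate replaced by $z$. By (3),

$$\operatorname{tr}(P_V\Pi_i(z))\ge\|P_V\Psi_t(x')\|^2\ge1-(\varepsilon+\xi)^2,$$

so $z\in Z_i'$.

The Gram matrix of $(\psi_t(z))_{z\in\mathcal G_{t+1}}$ has row sums at most $\sum_{k\in\mathbb Z}e^{-(0.9\xi k)^2/4}\le5/\xi$. Hence $\sum_z\operatorname{tr}(P_V\Pi_i(z))\le5s/\xi$, and $|Z_i'|\le n$. Let $U_i'$ and $\mathbf U'$ be the spaces defined by these lists at scale $\sigma_{t+1}$.

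*Step 2: enlarge the subspace.* Put $b_j=\Psi_{t+1}(x_j)$ and $\tilde b_j=\Psi_{t+1}([x_j]_{t+1})\in\mathbf U'$. By (3),

$$\|b_j-\tilde b_j\|\le\varepsilon^p,\qquad\operatorname{dist}(\tilde b_j,V)\le\varepsilon^p+\varepsilon/\sqrt2+\varepsilon\le2\varepsilon .$$

Project the chain factor by factor onto the $U_i'$. This gives a chain of width $s$ and does not increase the distance to $\tilde b_j$. Now apply Lemma 5 a total of $\log_2p$ times. The resulting end space $W$ satisfies

$$\operatorname{dist}(b_j,W)\le\varepsilon^p+(2\varepsilon)^p\le2(2\varepsilon)^p .$$

Its chain has width $D=(2dns)^{3^{\log_2p}}=N^{O(1)}$.

*Step 3: measure.* Make the queries $(\sigma_{t+1},0,f,g)$ for all pairs $f,g$ in the orthonormal basis of $W$, and take real parts. The true real parts are the entries of $P_WQ_{t+1}P_W$. Suppose the answers have error $\eta\le\varepsilon^p/D$. Since $\sum_j|\alpha_j|\le1$, they define $\hat Q\in W\otimes W$ with

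$$\|\hat Q-Q_{t+1}\|_F\le D\eta+2\max_j\operatorname{dist}(b_j,W)\le5(2\varepsilon)^p .$$

*Step 4: compress.* Lemma 6 gives a chain of width $s$ whose end space $V'$ satisfies $\|(I-P_{V'})Q_{t+1}\|_F\le\theta$. By Lemma 7 and (5), $\operatorname{dist}(b_j,V')\le\varepsilon/2$.

*Step 5: round.* Express the cores in the Gram–Schmidt bases of the $U_i'$. Round their entries to multiples of $\varepsilon/(4dns)$, and replace each rounded core by its polar factor. Each core moves by at most $\varepsilon/(2d)$ in operator norm. The isometry parametrising $V'$ therefore moves by at most $\varepsilon/2$, and the new state is correct.

It remains to justify the accuracy assumed in Step 3, since the queries are adaptive. By Step 5, a state is specified by $N^{O(1)}$ bits. Steps 1 and 2 use no data, so the state determines the queries.

Let $\mathcal F$ contain the queries arising from all possible states, including those of Section IV-E, whose independent random vector $v_0$ we fix in advance. Then $\log|\mathcal F|\le N^{O(1)}$. By Lemma 4, taking $C$ large makes $\eta$ smaller than any prescribed power of $1/N$, for all these queries and all admissible noise. By induction, the state at time $T$ is correct, and it has been computed in polynomial time.

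### E. Reading off the spikes

*A first estimate.* We use a matrix pencil, as in [19, 7]. At the final scale $\sigma_T=1/2$, the separation in (1) gives $\langle\Psi_T(x_j),\Psi_T(x_l)\rangle\le1/(2s)$ for $j\ne l$. The Gram matrix of these vectors thus has spectrum in $[1/2,3/2]$.

Let $B$ have as columns the coordinates of $P_V\Psi_T(x_j)$. Since $s\varepsilon^2\le1/4$ and $\dim V\le s$, the matrix $B$ is square, with singular values in $[1/2,2]$. Queries on the basis of $V$ estimate the entries of

$$M(v)=B\operatorname{diag}(a_je^{\mathrm iv\cdot x_j})B^\top .$$

As $\|M(0)^{-1}\|\le4/a_*$, we obtain an estimate $\hat X(v)$ of

$$X(v)=M(v)M(0)^{-1}=B\operatorname{diag}(e^{\mathrm iv\cdot x_j})B^{-1}$$

with operator-norm error $\eta'=O(s\eta/a_*^2)$.

Draw $v_0$ uniformly from $[0,1/(2d)]^d$. Any two spikes differ by at least $d^{-1/2}$ in some coordinate. Conditionally on the other coordinates of $v_0$, their phase difference is uniform on an interval of length at least $d^{-3/2}/2$. With probability at least $1-\rho$, the numbers $e^{\mathrm iv_0\cdot x_j}$ are therefore pairwise at distance at least $g_0=\Omega(\rho s^{-2}d^{-3/2})$.

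Take $\eta'<g_0/8$. By the Bauer–Fike theorem and continuity of the spectrum, $\hat X(v_0)$ has exactly one eigenvalue within $4\eta'$ of each $e^{\mathrm iv_0\cdot x_j}$. Write a corresponding unit eigenvector as $u_j=Bz$. The eigenvalue equation shows that the entries of $z$ other than the $j$-th have total norm at most $4\eta'/g_0$. Consequently, for every queried $v$,

$$u_j^*\hat X(v)u_j=e^{\mathrm iv\cdot x_j}+O(\eta'/g_0).$$

Use this with $v=2^{-l}e_i/(2\sqrt d)$ for $i\le d$ and $0\le l\le\lceil\log_2R\rceil$. For the largest $l$ the phase is unambiguous. Doubling each estimate then identifies the correct branch of the next phase. We obtain $\hat x$ with

$$\|\hat x-x\|=O(d\sqrt s\,\eta'/g_0). \tag{6}$$

*Refinement to the noise level.* Put $\chi=\gamma_1/\lambda\le2$. For $\vartheta=(a_j',x_j')_j$ define

$$\Phi(\vartheta)=\Big(\sqrt{\chi(\omega_k)/m}\ \sum_ja_j'e^{\mathrm i\omega_k\cdot x_j'}\Big)_{k\le m}.$$

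Let $\vartheta_0$ be the true parameter. The data, weighted in the same way, lie within $\sqrt2\,\delta$ of $\Phi(\vartheta_0)$. Write $\|(c,z)\|_a^2=\sum_j|c_j|^2+|a_j|^2|z_j|^2$, so that $a_*\|\cdot\|\le\|\cdot\|_a\le\|\cdot\|$.

Consider the Gram matrix in $L^2(\gamma_1)$ of the functions $e^{\mathrm i\omega\cdot x_j}$ and $\mathrm i\omega^ie^{\mathrm i\omega\cdot x_j}$. Its diagonal blocks are identities. The block of two spikes at distance $r$ has norm at most

$$(1+r+r^2)e^{-r^2/2}\le e^{-r^2/4}\le(2s)^{-4}.$$

The matrix is thus within $1/16$ of the identity. Each entry of its weighted empirical version has variance at most $6/m$. By Chebyshev's inequality, with probability at least $1-\rho$,

$$\tfrac12\|z\|_a^2\le\|D\Phi(\vartheta_0)z\|^2\le2\|z\|_a^2\quad\text{for all }z.$$

By Markov's inequality, $\frac1m\sum_k\chi(\omega_k)(1+|\omega_k|)^4=O(d^2/\rho)$ with probability at least $1-\rho$. Then $D\Phi$ is $L_1$-Lipschitz on the unit ball around $\vartheta_0$, with $1\le L_1=O(d/\sqrt\rho)$.

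Put $r_0=a_*^2/(10L_1)$. Whenever $\|\vartheta-\vartheta_0\|_a\le r_0$, we obtain

$$\tfrac12\|z\|_a\le\|D\Phi(\vartheta)z\|\le2\|z\|_a . \tag{7}$$

For $C$ large, both $\delta$ and the error (6) are at most $r_0/10$. Fit the amplitudes by least squares at $\hat x$. By (7), their error is at most $3\delta+4\|\hat x-x\|$, so the initial estimate lies in the ball where (7) holds.

Let $e$ and $e^+$ be the parameter errors before and after a Gauss–Newton step from $\vartheta$. The vector $D\Phi(\vartheta)e^+$ is an orthogonal projection of the weighted noise plus the Taylor remainder. Therefore

$$\|e^+\|_a\le2\big(\sqrt2\,\delta+L_1\|e\|^2/2\big)\le3\delta+\|e\|_a/10 .$$

The iterates stay in the ball. After $O(\log(1/\epsilon_{\rm out}))$ steps the error is at most $4\delta+\epsilon_{\rm out}$.

### F. Precision

Polynomially many bits suffice throughout.

- By Poisson summation, the Gram matrices of the vectors spanning the $U_i$ have least eigenvalue at least $e^{-\pi^2/\xi^2}$, and $1/\xi=N^{O(1)}$.
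- The spaces in Step 2 and Lemma 5 need only contain their defining vectors up to a small additive error, within the stated dimension bounds. Householder QR provides this without deciding ranks.
- Lemma 6 uses singular vectors only through their approximation error.
- The test in Step 1 has constant slack, and the problems in Section IV-E have polynomial condition numbers.

Errors do not accumulate across scales, because correctness is re-established at each scale. This completes the proof of Theorem 1. ∎

## V. PROOFS OF THEOREM 2 AND COROLLARY 3

We use the following result of Bruna, Regev, Song and Tang [10, Corollary 3.2]. It is their case $\gamma=2\sqrt d$, rescaled to standard Gaussians.

**Theorem (hardness of CLWE).** *Let $\kappa(d)\in(0,1)$ be an inverse polynomial. Consider i.i.d. samples $(G,z)$ with $G\sim\mathcal N(0,I_d)$. In the planted case,*

$$z=2\sqrt{2\pi d}\ G\cdot u+e\pmod{2\pi},$$

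*where $u$ is a hidden uniform unit vector and $e\sim\mathcal N(0,2\pi\kappa^2)$. In the null case, $z$ is uniform and independent of $G$. GapSVP in dimension $d$, with factor $\tilde O(d/\kappa)$, reduces in quantum polynomial time to distinguishing these cases.*

As in [11], the hidden vector will be the position of a spike. To deal with all scales at once, we place that spike in a cluster that is invisible at low frequencies.

Suppose that an algorithm as in Theorem 2 exists with exponent $c$. Put

$$q=\lceil c\rceil+1,\qquad\kappa=d^{-(q+c+7)} .$$

### A. Silent clusters

In case (a), Carathéodory's theorem gives $r\in\{2,3\}$ atoms $z_0,\dots,z_{r-1}$ and numbers $c_i\in(0,1]$ with $\sum_ic_iz_i=0$. In case (b), take $r=2$ and $c_0=c_1=1$. Put $c_\nu=\min_ic_i$ and $M=r^q$.

For infinitely many $d$ there are points $z_i$ on the circle such that

$$\sum_ic_iz_i=0,\qquad\nu\{z:|z-z_i|\le d^{-q}\}\ge d^{-1/(2M)}. \tag{8}$$

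In case (a) this holds for all large $d$. In case (b), there are arcs of arbitrarily small length $\ell>0$ and mass at least $\ell^{1/(4qM)}$. Take $d=\lfloor\ell^{-1/q}\rfloor$, let $z_0$ lie in the arc, and put $z_1=-z_0$. From now on $d$ is large and satisfies (8).

For $0\le n<M$, let $\iota(n)$ be the sum of the base-$r$ digits of $n$, modulo $r$. Prouhet's theorem [20] states that $\sum_{\iota(n)=i}n^l$ does not depend on $i$ when $0\le l<q$. Hence

$$\sum_nc_{\iota(n)}z_{\iota(n)}n^l=0\qquad(0\le l<q). \tag{9}$$

The instance consists of $d$ clusters of $M$ spikes, so $s=Md$. Their base points are independent and uniform on the sphere of radius $d^5$. A cluster with base point $x$ has spikes at $x+nd\,e_1$, with moduli $c_{\iota(n)}/s$. All signs are drawn independently from $\nu$. With probability $1-o(1)$, the positions satisfy the conditions of Theorem 2.

Call a cluster with amplitudes $a_0,\dots,a_{M-1}$ *silent* if

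$$\Big|\sum_na_nn^l\Big|\le2M^ld^{-q}\qquad(0\le l<q).$$

By (9), a cluster is silent whenever its $n$-th sign is within $d^{-q}$ of $z_{\iota(n)}$ for every $n$. By (8), this has probability at least $d^{-1/2}$. So some cluster is silent, except with probability $e^{-\sqrt d}$.

A cluster contributes $e^{\mathrm i\omega\cdot x}P(\omega)$ to $F$, where $P(\omega)=\sum_na_ne^{\mathrm ind\omega^1}$ and $|P|\le1$. For a silent cluster, Taylor's formula gives

$$|P(\omega)|\le7d^{-q}\qquad\text{when }|\omega|\le d^{-3}. \tag{10}$$

### B. Simulating the measurements

We are given CLWE samples. Apply a common uniformly random rotation to their vectors $G$. In the planted case, put $x=d^5u$ for the rotated secret $u$, and $h=2\sqrt{2\pi d}\,d^{-5}$. Then $z=h\,G\cdot x+e$ modulo $2\pi$.

Draw all the signs, and assign the unknown base point $x$ to the first silent cluster. Draw the other base points ourselves. The base points are then i.i.d. and independent of the signs, as required.

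Only the hidden cluster needs to be simulated. For each measurement, draw a radius $\varrho$ from the radial law of $\Lambda$. By Markov's inequality, all radii are at most $d^{c+1}$ with probability $1-o(1)$.

*If $\varrho\le d^{-3}$,* choose a uniform direction for $\omega$ and replace the hidden contribution by $0$. By (10), the error is at most $7d^{-q}$.

*If $\varrho>d^{-3}$,* put $k=\lceil\varrho/(h\sqrt d)\rceil$ and $t=\varrho/(kh)$. Then

$$\sqrt d\le k\le d^{c+5},\qquad t\in[\sqrt d-1,\sqrt d].$$

The density of $|G|$ near this interval is bounded below by an absolute constant. So among $d/\kappa$ fresh samples, except with exponentially small probability, there is one with $\big||G|-t\big|\le\kappa$. Take the first such sample and set $\omega=\varrho G/|G|$. Its direction is uniform and independent of $\varrho$ and of the instance.

Replace the hidden contribution by $e^{\mathrm ikz}P(\omega)$, which is well defined because $k$ is an integer. We have $|\omega-khG|\le kh\kappa$, and $|e|\le\kappa d$ except with exponentially small probability. The error is therefore at most

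$$kh\kappa d^5+k\kappa d\le d^{-q}.$$

The simulated frequencies are thus i.i.d. of law $\Lambda$, and each simulated value of $F$ has error at most $7d^{-q}$, outside an event of probability $o(1)$. Add independent complex Gaussian noise of variance $d^{-c}$. The errors change the law of the data by

$$O\big(\sqrt m\,d^{-q}d^{c/2}\big)=O(1/d)$$

in total variation. With probability at least $1/2-o(1)$, the algorithm therefore outputs a point $\hat x$ with $|\hat x-x|\le1$.

For each output point, average $\cos(z-h\,G\cdot\hat x)$ over $d^2$ fresh samples, rotated in the same way. The expectation is $1-o(1)$ in the planted case if $|\hat x-x|\le1$, and it is $0$ in the null case. Accept if some average exceeds $1/2$.

Repeat the whole procedure $d$ times with independent rotations, and accept if any repetition does. By Hoeffding's inequality, this distinguishes the two cases with exponentially small error, in polynomial time, for infinitely many $d$. This contradicts (L) and proves Theorem 2. ∎

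### C. Proof of Corollary 3

If $\nu$ is Hölder, i.i.d. signs of law $\nu$ are admissible. Suppose instead that $\nu$ consists of a Hölder part and finitely many atoms whose convex hull avoids $0$. Multiply the data by a unit complex number so that all atoms have positive real part. The signs are then admissible for some $A$. In both cases Theorem 1 shows that $\nu$ is tractable.

In the remaining cases Theorem 2 applies. For large $d$, its instances satisfy (1) with $N_0\le d^6$. Gaussian noise of variance $d^{-c}$ satisfies (2) with $\delta=10d^{-c/2}$, with probability at least $0.99$. For $c$ large, a decoder witnessing tractability would therefore contradict Theorem 2. ∎
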